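# Equilibrium problems with pairs of bifunctions and no coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Balaj solved the equilibrium problem for a bifunction $f$ that is linked, by generalized pseudomonotonicity, to a properly quasimonotone bifunction, assuming also closedness and coercivity. We ask what the link alone says about $f$. On closed convex subsets of Banach spaces it yields an error bound relative to an arbitrary compact set, with every constant greater than 2, but in general not with 2. It follows that, on any convex subset of a weakly compactly generated Banach space, a single sequence approaches all the level sets $\{x: f(x,y)\ge 0\}$. The finite intersection property does not imply this, even in the plane. Suppose that the level sets are closed and convex, and that the domain is finite dimensional or is closed in a reflexive space. Then the link exists exactly when some sequence lies eventually in each level set, and this equivalence characterizes reflexivity. Applications in weakly compactly generated spaces give sequential forms of Minty's theorem and, for separately uniformly continuous functions, of the theorems of Ky Fan and Sion.

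**Keywords** Equilibrium problem · Generalized pseudomonotonicity · KKM theorem · Error bound · Minimax inequality

## 1 Introduction and preliminaries

Let $X$ be a nonempty convex subset of a real Hausdorff topological vector space and let $f:X\times X\to\mathbb R$. The equilibrium problem [4] is

$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge 0,\ \forall y\in X. \tag{EP}$$

It asks for a common point of the level sets $F(y)=\{x\in X: f(x,y)\ge0\}$. Balaj [3] studied (EP) by means of a second bifunction $g$ such that $-g$ is generalized pseudomonotone with respect to $-f$. We give a name to his hypothesis.

**Definition 1** A bifunction $g:X\times X\to\mathbb R$ is a *companion* of $f$ if

(i) $g$ is properly quasimonotone, that is, $\min_{z\in A}g(z,x)\le0$ whenever $A\subseteq X$ is finite and $x\in\operatorname{conv}A$;

(ii) there is a map $h:X\to X$ such that $g(h(y),x)\le 0$ implies $f(x,y)\ge0$.

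By [3, Theorem 1], (EP) is solvable if $f$ has a companion, the sets $F(y)$ are compactly closed, and one of them lies in a compact subset of $X$. The present paper concerns the following question. *What remains of this theorem without the last, coercivity, assumption, and which bifunctions have a companion?*

The known answer to the first part is that closed sets $F(y)$ have the finite intersection property. For closed sets, this property is equivalent to the generalized KKM condition of Chang and Zhang [5], and it is studied for bifunctions by Cotrina and Svensson [7]. It provides a net of solutions of finite subproblems. Noncompact KKM theorems, such as those of Fan [14] and Horvath [16], make such a net cluster by assuming that some intersection is compact, or that some level sets have arbitrarily small measure of noncompactness. We assume nothing of this kind, and look for sequences.

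**Definition 2** A sequence $(x_n)$ in $X$ is said to be

(i) *approaching*, if $X$ lies in a normed space and $d(x_n,F(y))\to0$ for every $y\in X$;

(ii) *asymptotically solving* (Iusem and Sosa [17]), if $\liminf_n f(x_n,y)\ge0$ for every $y\in X$;

(iii) *eventually solving*, if for every $y\in X$ one has $x_n\in F(y)$ for all large $n$.

The difficulty is that there are uncountably many sets $F(y)$, and their dependence on $y$ is completely irregular. Thus one cannot pass to a countable dense set of points $y$.

In Sect. 2 we prove the main result. If $X$ is closed in a Banach space and $f$ has a companion, then for every nonempty compact set $P$ and every $c>2$ there is $x_0\in X$ with

$$d(x_0,F(y))\le c\,d(h(y),P)\quad\text{for all } y\in X. \tag{1}$$

The constant 2 cannot be used. We deduce that approaching sequences exist on all convex subsets of weakly compactly generated Banach spaces. To our knowledge, both statements are new even for ordinary KKM mappings, where $h$ is the identity.

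In Sect. 3 we determine the closed convex subsets of Banach spaces on which a companion forces an eventually solving sequence, both for closed and for closed convex level sets. For closed convex level sets, this characterizes the bifunctions with a companion in finite dimension and on closed convex subsets of reflexive spaces. Section 4 contains applications to minimax inequalities, variational inequalities and vector problems.

We write $B$ for the closed unit ball and $d(x,A)$ for the distance from $x$ to $A$. A polytope is the convex hull of a nonempty finite set. A Banach space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG.

**Definition 3** A nonempty family $(z_i,F_i)_{i\in I}$, with $z_i\in X$ and $F_i\subseteq X$, is a *KKM system* in $X$ if $\operatorname{conv}\{z_j:j\in J\}\subseteq F_J:=\bigcup_{j\in J}F_j$ for every nonempty finite $J\subseteq I$.

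This is a form of the $s$-KKM condition of [6]. Note that $z_i\in F_i$. The pairs $(z,F_J)$, where $J$ is finite and $z\in\operatorname{conv}\{z_j:j\in J\}$, form again a KKM system, which we call the *enlarged system*.

**Lemma 1** *The bifunction $f$ has a companion with associated map $h$ if and only if $(h(y),F(y))_{y\in X}$ is a KKM system.*

*Proof* Necessity is immediate from Definition 1. Conversely, put $g(z,x)=0$ if $x\in F(y)$ for all $y\in h^{-1}(z)$, and $g(z,x)=1$ otherwise. Condition (ii) is clear. If $g(z_j,x)=1$ for $j=1,\dots,n$, then $z_j=h(y_j)$ for some $y_j$ with $x\notin F(y_j)$. Hence $x\notin\operatorname{conv}\{z_1,\dots,z_n\}$, which proves (i). ∎

**Remark 1** Let $(z_i,F_i)_{i\in I}$ be a KKM system of closed sets in a convex subset $X$ of a normed space, and let $y\mapsto i(y)$ map $X$ onto $I$. Then $f(x,y)=-d(x,F_{i(y)})$ has the level sets $F_{i(y)}$, and it has a companion. It is Lipschitz in $x$, and concave in $x$ if the sets are convex. So counterexamples may be given as KKM systems.

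We use Fan's lemma [12] in the following form.

**Lemma 2** *Let $(z_i,F_i)_{i\in I}$ be a KKM system and $K$ a nonempty compact convex set such that every $F_i\cap K$ is closed. Then some point of $K$ belongs to $F_i$ for all $i$ with $z_i\in K$.*

*Proof* For finitely many such indices, apply the KKM lemma to the preimages of the sets $F_j$ under the map $\lambda\mapsto\sum_j\lambda_jz_j$, defined on the standard simplex. Then use the compactness of $K$. ∎

## 2 An error bound and approaching sequences

By Lemma 1, the next theorem contains (1). The selection of finite sets in shrinking neighborhoods is borrowed from the usual proof of the Banach–Dieudonné theorem.

**Theorem 3** *Let $(z_i,F_i)_{i\in I}$ be a KKM system in a Banach space $E$, let $P\subseteq E$ be nonempty and compact, and let $c>2$. Then there exists $x_0\in\operatorname{cl}\operatorname{conv}\{z_i:i\in I\}$ such that*

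$$d(x_0,F_i)\le c\,d(z_i,P)\quad\text{for all } i\in I.$$

*Proof* Replacing $P$ by its closed convex hull, which is compact, we may assume that $P$ is convex. Set $\varphi_i=d(\cdot,F_i)$ and $d_i=d(z_i,P)$. Fix $q\in\,]2/c,1[$ and put $\theta=cq-2>0$. Choose $R>0$ such that $(c-2)R\ge\operatorname{diam}P$ and $R\ge d_i$ for at least one $i$. For $k\ge0$ let

$$r_k=Rq^k,\qquad I_k=\{i\in I: d_i\le r_k\}.$$

We construct compact convex sets $P=P_0\subseteq P_1\subseteq\cdots$ and finite sets $J_k\subseteq I_k$. Suppose that $P_k$ is given. The functions $\varphi_i$, $i\in I_k$, are 1-Lipschitz. Since $z_i\in F_i$, they are bounded on $P_k$ by $\operatorname{diam}P_k+r_k$. By the Arzelà–Ascoli theorem there is a finite set $J_k\subseteq I_k$ such that

$$\text{for each } i\in I_k \text{ there is } j\in J_k \text{ with } \max_{P_k}|\varphi_i-\varphi_j|\le\theta r_k. \tag{2}$$

Put $P_{k+1}=\operatorname{conv}(P_k\cup\{z_j:j\in J_k\})$.

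Let $J_\infty=\bigcup_kJ_k$, which is nonempty, and let $K=\operatorname{cl}\operatorname{conv}\{z_j:j\in J_\infty\}$. Fix $k$. If $j\in J_l$ with $l<k$, then $z_j\in P_k$. If $j\in J_l$ with $l\ge k$, then $z_j\in P+r_kB$. As $P_k+r_kB$ is closed and convex, we obtain

$$K\subseteq P_k+r_kB\quad\text{for every } k. \tag{3}$$

Therefore $K$ is totally bounded, hence compact. Lemma 2, applied to the sets $\operatorname{cl}F_j$, gives $x_0\in K$ with $\varphi_j(x_0)=0$ for all $j\in J_\infty$.

Let $i\in I_k$. Take $j$ as in (2) and, by (3), a point $p\in P_k$ with $\|x_0-p\|\le r_k$. Then $\varphi_j(p)\le r_k$, and so

$$\varphi_i(x_0)\le r_k+\varphi_i(p)\le r_k+\theta r_k+\varphi_j(p)\le(2+\theta)r_k=c\,r_{k+1}.$$

If $d_i=0$, this holds for every $k$, whence $\varphi_i(x_0)=0$. If $0<d_i\le R$, we choose $k$ with $r_{k+1}<d_i\le r_k$ and get $\varphi_i(x_0)\le c\,d_i$. Finally, if $d_i>R$, then (3) with $k=0$ gives

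$$\varphi_i(x_0)\le\|x_0-z_i\|\le R+\operatorname{diam}P+d_i\le c\,d_i.\qquad∎$$

When the sets $F_i$ are closed and $P$ contains all the points $z_i$, Theorem 3 is Fan's lemma in Banach spaces. In general, $x_0$ satisfies exactly the constraints with $z_i\in P$ (if these sets are closed), and it violates each of the others by a controlled amount.

**Example 1** Theorem 3 is false for $c=2$, even for closed convex sets $F_i$. Let $a,e_1,e_2,\dots$ be the unit vectors of $\ell^1$. Put $z_-=4a$, $z_+=0$, $z_n=(1+\frac1n)e_n$ and $P=[z_+,z_-]$. The closed convex hull $X$ of these points consists of the sums $\alpha z_-+\beta z_++\sum_n\gamma_nz_n$ with nonnegative coefficients adding up to 1. The coefficients depend continuously on the point. Define the subsets of $X$

$$F_-=\{\alpha\ge\beta\},\quad F_+=\{\beta\ge\alpha\},\quad F_n=\{\alpha=\beta=\gamma_1=\dots=\gamma_{n-1}=0\}.$$

They form a KKM system. Indeed, if $\alpha+\beta>0$, use the point with the larger of these two coefficients, and otherwise use the least $n$ with $\gamma_n>0$.

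Suppose that $x_0$ satisfies the estimate with $c=2$. Then $x_0\in F_-\cap F_+$, so $\alpha=\beta$, and hence $\|x_0\|=4\alpha+\sum_n\gamma_n(1+\frac1n)>1$. The points of $F_n$ have norm at least 1 and are supported on $e_n,e_{n+1},\dots$. Thus $\liminf_nd(x_0,F_n)\ge\|x_0\|+1>2$, whereas $2d(z_n,P)\to2$.

**Theorem 4** *Let $X$ be a convex subset of a WCG Banach space $E$ and $(z_i,F_i)_{i\in I}$ a KKM system in $X$. Then there is a sequence $(x_n)$ in $X$ such that $d(x_n,F_i)\to0$ for every $i\in I$.*

*Proof* It suffices to find such a sequence in $\operatorname{cl}X$. For each polytope $P\subseteq X$, apply Theorem 3 with $c=3$ to the enlarged system. We get $x_P\in\operatorname{cl}X$ such that

$$\min_{j\in J}d(x_P,F_j)\le3\,d(z,P)\quad\text{whenever } J \text{ is finite and } z\in\operatorname{conv}\{z_j:j\in J\}.$$

Consequently, for $k\ge1$, every point of the convex set

$$Q_{P,k}=\operatorname{conv}\{z_i: d(x_P,F_i)>1/k\}$$

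is at distance greater than $1/(3k)$ from $P$. By the separation theorem there is $t_{P,k}$ in the dual ball $B_{E^*}$ such that, with $s_{P,k}=\max_Pt_{P,k}$,

$$\langle t_{P,k},z\rangle\ge s_{P,k}+\frac1{3k}\quad\text{for all } z\in Q_{P,k}. \tag{4}$$

If $Q_{P,k}$ is empty, we take $t_{P,k}=0$.

Give $B_{E^*}$ the weak\* topology and put $\Omega=(B_{E^*}\times[-\infty,\infty])^{\mathbb N}$. The points $\omega_P=(t_{P,k},s_{P,k})_k$, with the polytopes directed by inclusion, form a net in the compact space $\Omega$. Let $\omega=(t_k,s_k)_k$ be a cluster point of this net. Each $z\in X$ lies in all sufficiently large polytopes, so

$$\langle t_k,z\rangle\le s_k\quad\text{for all } z\in X \text{ and } k\ge1. \tag{5}$$

We now use three standard facts (see [2, 11]). The dual ball of a WCG space and every compact metric space are Eberlein compact. A countable product of Eberlein compacta is Eberlein compact. In an Eberlein compact, every point of the closure of a set is the limit of a sequence from that set. Hence there are polytopes $P_n$ with $\omega_{P_n}\to\omega$.

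Put $x_n=x_{P_n}$. If $d(x_n,F_i)>1/k$ for infinitely many $n$, then (4) gives $\langle t_k,z_i\rangle\ge s_k+1/(3k)$ in the limit. This contradicts (5). ∎

**Remark 2** If $X$ is separable, there is a rate. Let $(u_n)$ be dense in $X$. Theorem 3 gives points $x_n\in\operatorname{cl}X$ with $d(x_n,F_i)\le3\min_{m\le n}\|z_i-u_m\|$ for all $i$ and $n$.

**Corollary 5** *Let $X$ be a convex subset of a WCG Banach space and let $f$ have a companion. Then $f$ has an approaching sequence. If $f(\cdot,y)$ is uniformly continuous for each $y\in X$, this sequence is asymptotically solving.*

*Proof* The first assertion follows from Lemma 1 and Theorem 4. For the second, fix $y$ and choose $x_n'\in F(y)$ with $\|x_n-x_n'\|\to0$. Then $f(x_n,y)\ge f(x_n,y)-f(x_n',y)\to0$. ∎

The modulus of continuity may depend on $y$ in any way. Theorem 10 will show that continuity alone is not enough. The next example shows that the finite intersection property cannot replace the companion. So Balaj's condition, which uses one map $h$ for all finite sets, is strictly stronger than that of [5].

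**Example 2** For each nondecreasing convex function $\varphi:\mathbb R\to\mathbb R$ let

$$F_\varphi=\{(s,t)\in\mathbb R^2: s\ge\varphi(0),\ t\ge\varphi(s)\}.$$

These closed convex sets have the finite intersection property. There are continuum many of them, so they are the level sets of a bifunction $f$ on $\mathbb R^2$. Suppose that $(s_n,t_n)$ is an approaching sequence. Constant functions $\varphi$ show that $s_n\to\infty$. Hence

$$\varphi(s)=\sum_n(|t_n|+1)\max\{0,s-s_n+2\}$$

is finite, convex and nondecreasing. Since $\varphi(s_n-1)\ge t_n+1$, we have $d((s_n,t_n),F_\varphi)\ge1$ for all $n$, a contradiction. By Corollary 5, $f$ has no companion.

**Example 3** Theorem 4 does not hold in all Banach spaces. Let $X$ be the set of probability vectors in $\ell^1(\omega_1)$, let $z_\alpha$ be the unit vectors, and put $F_\alpha=\{x\in X:x_\beta=0\text{ for }\beta<\alpha\}$. This is a KKM system. Every sequence in $X$ is supported below some $\alpha<\omega_1$, and so it stays at distance 2 from $F_\alpha$.

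## 3 Eventually solving sequences

In finite dimension, the approximation can be removed on every convex set, closed or not.

**Theorem 6** *Assume that the linear span $V$ of $X$ has finite or countable dimension and that the sets $F(y)$ are compactly closed. If $f$ has a companion, then it has an eventually solving sequence.*

*Proof* Call $H\subseteq V$ a hemispace if $H$ and $V\setminus H$ are convex. Every hemispace is the convex hull of a countable set. To see this, it suffices to treat finite dimensional $V$, where we argue by induction. A hemispace other than $\emptyset$ and $V$ can be separated from its complement by a hyperplane. It is therefore the union of an open half-space and a hemispace of that hyperplane.

Let $P\subseteq X$ be a polytope. Lemma 2, applied with $K=P$ to the enlarged system of $(h(y),F(y))_{y\in X}$, gives $x_P\in P$ such that the set

$$Q_P=\operatorname{conv}\{h(y):x_P\notin F(y)\}$$

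is disjoint from $P$. By Stone's separation lemma [15], there is a hemispace $H_P\supseteq Q_P$ disjoint from $P$. The hemispaces form a closed subset of $\{0,1\}^V$, so the net $(H_P)$ clusters at a hemispace $H$. Clearly $H\cap X=\emptyset$.

Write $V\setminus H=\operatorname{conv}\{v_1,v_2,\dots\}$. For each $n$, choose a polytope $P_n$ with $v_1,\dots,v_n\notin H_{P_n}$. Given $y\in X$, we have $h(y)\in\operatorname{conv}\{v_1,\dots,v_n\}$ for all large $n$. For these $n$, $h(y)\notin H_{P_n}$, and therefore $x_{P_n}\in F(y)$. ∎

For Banach spaces we need a counterexample on the simplex $\Delta=\{x\in\ell^1:x\ge0,\ \sum_jx_j=1\}$. It uses the idea behind Mazurkiewicz's example [19] of a total subspace that is not weak\* sequentially dense.

**Lemma 7** *There is a bounded skew-symmetric bilinear form $a$ on $\ell^1$ such that $f=a|_{\Delta\times\Delta}$ has no eventually solving sequence.*

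*Proof* Index the coordinates by a symbol $*$ and the pairs $(m,n)$ with $m\ge1$, $n\ge0$. Let $\mathcal H$ be a Hilbert space with orthonormal basis $e$, $u_m$, $e_{m,n}$ $(m,n\ge1)$. Choose numbers $\lambda_j>0$, $j\ne*$, with sum 1, and put

$$w_{m,n}=u_m+e_{m,n}\ \ (n\ge1),\qquad w_{m,0}=-e-\frac{u_m}m,\qquad w_*=2e-\sum_{j\ne*}\lambda_jw_j.$$

Define the bounded operator $\pi:\ell^1\to\mathcal H$ by

$$\pi x=\sum_jx_jw_j=2x_*e+\sum_{j\neq*}(x_j-\lambda_jx_*)w_j.$$

It is injective, as one sees by inspecting the coefficients of $e_{m,n}$, then of $u_m$, and then of $e$. The point $\bar y\in\Delta$ given by $\bar y_*=1/2$ and $\bar y_j=\lambda_j/2$ has positive coordinates, and $\pi\bar y=e$. It follows that the vectors $w_j$ span a dense subspace of $\mathcal H$.

Let $S$ be a linear isometry of $\mathcal H$ with $S^*=-S$, and put $a(x,y)=\langle S\pi x,\pi y\rangle$. Suppose that $(x_k)$ is eventually solving. Set $t_k=S\pi x_k\ne0$ and $\alpha_k=\langle t_k,e\rangle=a(x_k,\bar y)$.

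The closed sets $\{y\in\Delta:a(x_k,y)\ge0\ \forall k\ge N\}$ cover $\Delta$. By Baire's theorem, one of them has an interior point $z$ relative to $\Delta$, which we may take finitely supported. For some $\rho\in\,]0,1[$, that set contains $(1-\rho)z+\rho y$ for all $y\in\Delta$. Hence, for $k\ge N$,

$$a(x_k,z)\ge0\quad\text{and}\quad\langle t_k,w_j\rangle\ge-a(x_k,z)/\rho\ \text{ for all } j.$$

Choose $L>1$ with $z\le L\bar y$. Since $(L\bar y-z)/(L-1)\in\Delta$, we have $a(x_k,z)\le L\alpha_k$ for large $k$. With $M=L/\rho$, we conclude that for all large $k$,

$$\alpha_k\ge0\quad\text{and}\quad\langle t_k,w_j\rangle\ge-M\alpha_k\ \text{ for all } j. \tag{6}$$

Fix $m>M$. As $n\to\infty$, $w_{m,n}$ tends weakly to $u_m$, so (6) gives $\langle t_k,u_m\rangle\ge-M\alpha_k$. Testing with the vertex of $\Delta$ of index $(m,0)$, we get for large $k$

$$0\le\langle t_k,w_{m,0}\rangle\le-(1-M/m)\alpha_k.$$

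Thus $\alpha_k=0$. By (6), the numbers $\langle t_k,w_j\rangle$ are nonnegative, while $\sum_j\bar y_j\langle t_k,w_j\rangle=\alpha_k=0$. So they all vanish, and $t_k=0$, a contradiction. ∎

**Theorem 8** *For a nonempty closed convex subset $X$ of a Banach space $E$, the following are equivalent:*

*(i) $X\cap nB$ is weakly compact for every $n$;*

*(ii) every bifunction on $X$ that has closed convex level sets and a companion has an eventually solving sequence.*

*Proof* Assume (i). For large $n$, Lemma 2 in the weak topology gives $x_n\in X\cap nB$ that belongs to $F(y)$ whenever $\|h(y)\|\le n$. This sequence is eventually solving.

Suppose now that some $C=X\cap nB$ is not weakly compact. Its weak\* closure in $E^{**}$ contains a point $x^{**}\notin E$. Choose $\xi\in E^*$ with $\langle x^{**},\xi\rangle=2$. The set $\{x\in C:\langle\xi,x\rangle\ge1\}$ is bounded, bounded away from 0, and not relatively weakly compact. Every set with these three properties contains a basic sequence $(b_j)$ [1, Theorem 1.5.6].

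The map $\Phi:\Delta\to X$, $\Phi(t)=\sum_jt_jb_j$, is continuous, affine and injective. It also maps closed sets to closed sets. Indeed, if $\Phi(t^k)$ converges, then the tails of the expansions in the basis $(b_j)$ tend to 0 uniformly in $k$. Since

$$\sum_{j>N}t_j^k\le\|\xi\|\,\Big\|\sum_{j>N}t_j^kb_j\Big\|,$$

the sequence $(t^k)$ is relatively compact in $\Delta$.

Take $a$ from Lemma 7 and put $F_y=\Phi(\{x\in\Delta:a(x,y)\ge0\})$ for $y\in\Delta$. These sets are closed and convex. As $a(x,x)=0$ and $a(x,\cdot)$ is linear, $(\Phi(y),F_y)_{y\in\Delta}$ is a KKM system in $X$. By Lemma 7, no sequence lies eventually in each $F_y$. In view of Remark 1, (ii) fails. ∎

We can now describe the bifunctions that have a companion.

**Corollary 9** *Let $X$ be a finite dimensional convex set, or a closed convex subset of a reflexive Banach space. If the level sets of $f$ are convex and closed in $X$, the following are equivalent:*

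*(i) $f$ has a companion;*

*(ii) $f$ has an eventually solving sequence;*

*(iii) $f$ has a companion of the form $g(z,x)=u(x)-u(z)$, with $u:X\to\mathbb R$ quasiconvex.*

*If $X$ is a nonreflexive Banach space, then (i) does not imply (ii).*

*Proof* Theorems 6 and 8 give (i)⇒(ii) and the last assertion, and (iii)⇒(i) is trivial. Assume (ii). Put $C_n=\operatorname{conv}\{x_k:k\ge n\}$ and

$$u(x)=\inf\big(\{2\}\cup\{1/n:x\in C_n\}\big).$$

The function $u$ is quasiconvex, so $g$ is properly quasimonotone. For each $y$, choose $n(y)$ with $C_{n(y)}\subseteq F(y)$ and put $h(y)=x_{n(y)}$. If $u(x)\le u(h(y))$, then $u(x)\le1/n(y)$, and so $x\in C_{n(y)}\subseteq F(y)$. ∎

Without convexity of the level sets, norm compactness takes the place of weak compactness. The construction below is modeled on von Neumann's set $\{e_m+me_n\}$ in $\ell^2$.

**Theorem 10** *For a nonempty closed convex subset $X$ of a Banach space $E$, the following are equivalent:*

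*(i) $X\cap nB$ is compact for every $n$;*

*(ii) every bifunction on $X$ that has closed level sets and a companion has an eventually solving sequence;*

*(iii) every continuous bifunction on $X$ that has a companion has an asymptotically solving sequence.*

*Proof* The implication (i)⇒(ii) follows from Lemma 2 as in Theorem 8, and (ii)⇒(iii) is clear.

Suppose that (i) fails. Then $X$ contains a separable, bounded, closed, convex, noncompact set $C$. There is $\delta>0$ such that, for every finite dimensional subspace $V$, some $v\in C$ satisfies $d(v,V)>\delta$. So we can choose finite dimensional subspaces $V_1\subseteq V_2\subseteq\cdots$ and points $v_n\in C\cap V_{n+1}$ such that $d(v_n,V_n)>\delta$ and $\bigcup_n(C\cap V_n)$ is dense in $C$.

Take $e_n^*\in E^*$ vanishing on $V_n$, with $e_n^*(v_n)=1$ and $\|e_n^*\|\le1/\delta$. For $0\le\tau\le1$ put $e^*_{n+\tau}=(1-\tau)e_n^*+\tau e_{n+1}^*$. Let $M$ be a common bound for the functions $|e_s^*|$ on $C$, and let $\gamma=1/(M+2)$. Since $e^*_{n+\tau}(v_n)=1-\tau$ and $e^*_{n+\tau}(v_{n+1})\ge\tau-(1-\tau)M$, we have

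$$\max\{e_s^*(v_n),e_s^*(v_{n+1})\}\ge\gamma\quad\text{for } n\le s\le n+1. \tag{7}$$

For $s\ge n$ we have $|e_s^*(x)|\le d(x,V_n)/\delta$. Hence, given a continuous function $\varepsilon>0$ on $C$, each point of $C$ has a neighborhood on which $|e_s^*|\le\varepsilon$ for all large $s$. A partition of unity then gives a continuous $\sigma:C\to[1,\infty[$ such that $|e_s^*(x)|\le\varepsilon(x)$ whenever $s\ge\sigma(x)$. Using this twice, we find continuous functions $\mu\ge1$ and $\nu\ge\mu+3$ on $C$ with

$$|e^*_{\mu(x)}(x)|\le\gamma/4,\qquad\mu(x)\,|e^*_{\nu(x)}(x)|\le\gamma/4.$$

Define

$$w(x)=e^*_{\mu(x)}+\mu(x)e^*_{\nu(x)},\qquad f_0(x,y)=\langle w(x),x-y\rangle\quad(x,y\in C).$$

Suppose that $(x_k)$ is asymptotically solving for $f_0$. Then

$$\limsup_k\langle w(x_k),y\rangle\le\gamma/2\quad\text{for all } y\in C. \tag{8}$$

We may assume that $\mu(x_k)\to s\in[1,\infty]$.

If $s$ is finite, let $n=\lfloor s\rfloor$. By (7) there is $v\in C\cap V_{n+2}$ with $e_s^*(v)\ge\gamma$. As $\nu(x_k)\ge n+2$ for large $k$, we get $\langle w(x_k),v\rangle\to e_s^*(v)$. This contradicts (8).

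Let $s=\infty$. By (8) and Baire's theorem, the functionals $w(x_k)$ are uniformly bounded above on a nonempty relatively open subset of $C$. So there are $N$, $\rho\in\,]0,1[$ and $y_0\in\bigcup_n(C\cap V_n)$ such that

$$\langle w(x_k),(1-\rho)y_0+\rho y\rangle\le N\quad\text{for all } k \text{ and all } y\in C.$$

For large $k$ we have $\langle w(x_k),y_0\rangle=0$, and hence $\sup_Cw(x_k)\le N/\rho$. But (7) gives $\sup_Cw(x_k)\ge\gamma\mu(x_k)-M\to\infty$, again a contradiction.

Finally, let $r:X\to C$ be a continuous retraction [10] and put $f(x,y)=f_0(r(x),r(y))$. This bifunction is continuous and has no asymptotically solving sequence. Since $f_0(x,\cdot)$ is affine and $f_0(x,x)=0$, Lemma 1 with $h=r$ shows that $f$ has a companion. Thus (iii) fails. ∎

## 4 Applications

We begin with a noncoercive counterpart of [3, Theorem 4] and of Ky Fan's inequality [13].

**Theorem 11** *Let $X$ be a convex subset of a WCG Banach space, let $\varphi,\psi:X\times X\to\mathbb R$, and put $\lambda=\sup_{u\in X}\psi(u,u)$. Assume that*

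*(i) $\varphi(\cdot,y)$ is uniformly continuous for each $y\in X$;*

*(ii) $\min_{z\in A}\psi(z,x)\le\psi(x,x)$ whenever $A\subseteq X$ is finite and $x\in\operatorname{conv}A$;*

*(iii) for each $y\in X$ there is $z\in X$ such that $\psi(z,x)\le\lambda$ implies $\varphi(x,y)\le\lambda$.*

*Then there is a sequence $(x_n)$ in $X$ such that $\limsup_n\varphi(x_n,y)\le\lambda$ for all $y\in X$.*

*Proof* We may assume that $\lambda<\infty$. Then $\psi-\lambda$ is a companion of $\lambda-\varphi$, and Corollary 5 applies. ∎

**Remark 3** If $\varphi$ is quasiconcave in the second variable, conditions (ii) and (iii) hold with $\psi(z,x)=\varphi(x,z)$, and then $\lambda=\sup_u\varphi(u,u)$. Even in this case, uniform continuity cannot be weakened to continuity, as the bifunction $\varphi=-f_0$ from the proof of Theorem 10 shows.

The next result corresponds to [3, Theorem 5].

**Theorem 12** *Let $X_1,X_2$ be nonempty convex subsets of WCG Banach spaces and let $\varphi,\psi:X_1\times X_2\to\mathbb R$. Assume that*

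*(i) $\varphi$ is uniformly continuous in each variable separately;*

*(ii) $\psi$ is quasiconvex in the first variable and quasiconcave in the second;*

*(iii) there are maps $h_i:X_i\to X_i$ such that $\psi(h_1(y_1),\cdot)\le\varphi(y_1,\cdot)$ and $\varphi(\cdot,y_2)\le\psi(\cdot,h_2(y_2))$ for all $y_1\in X_1$, $y_2\in X_2$.*

*Then, for every $v\in\mathbb R$, at least one of the following holds:*

*(a) some sequence $(x_1^n)$ in $X_1$ satisfies $\limsup_n\varphi(x_1^n,y_2)\le v$ for all $y_2\in X_2$;*

*(b) some sequence $(x_2^n)$ in $X_2$ satisfies $\liminf_n\varphi(y_1,x_2^n)\ge v$ for all $y_1\in X_1$.*

*Proof* On $X_1\times X_2$, which lies in a WCG space, define

$$f(x,y)=\max\{v-\varphi(x_1,y_2),\ \varphi(y_1,x_2)-v\},\qquad h(y)=(h_1(y_1),h_2(y_2)).$$

Suppose that $A$ is finite, $x\in\operatorname{conv}h(A)$ and $f(x,y)<0$ for all $y\in A$. By (iii), $\psi(h_1(y_1),x_2)<v<\psi(x_1,h_2(y_2))$ for all $y\in A$. Then (ii) gives $\psi(x_1,x_2)<v<\psi(x_1,x_2)$, which is absurd. Hence $f$ has a companion, by Lemma 1.

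By Corollary 5, $f$ has an asymptotically solving sequence $(x_1^n,x_2^n)$. If $(x_1^n)$ does not satisfy (a), there are $y_2$ and $\varepsilon>0$ such that $\varphi(x_1^n,y_2)\ge v+\varepsilon$ along a subsequence. Along that subsequence, $(x_2^n)$ satisfies (b). ∎

When $\varphi=\psi$ and both sets are compact, passing to cluster points gives Sion's theorem [20] for such functions.

A set-valued mapping $T:X\rightrightarrows E^*$ is *properly quasimonotone* [8] if $\min_j\langle y_j^*,x-y_j\rangle\le0$ for all finite families $(y_j,y_j^*)$ in its graph and all $x\in\operatorname{conv}\{y_j\}$. Every monotone mapping has this property. On compact convex sets, the Minty variational inequality for such a mapping is solvable (see [9, 18] for the monotone case). Without compactness we obtain the following.

**Theorem 13** *Let $X$ be a closed convex subset of a Banach space $E$, and let $T:X\rightrightarrows E^*$ be properly quasimonotone, with nonempty graph.*

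*(i) For every nonempty compact $P\subseteq E$ and every $c>2$, there is $x_0\in X$ such that*

$$\langle y^*,x_0-y\rangle\le c\,\|y^*\|\,d(y,P)\quad\text{for all } y\in X,\ y^*\in T(y).$$

*(ii) If $E$ is WCG, there is a sequence $(x_n)$ in $X$ such that $\limsup_n\langle y^*,x_n-y\rangle\le0$ for all $y\in X$ and $y^*\in T(y)$.*

*Proof* For $i=(y,y^*)$ in the graph of $T$, put $z_i=y$ and $F_i=\{x\in X:\langle y^*,x-y\rangle\le0\}$. This is a KKM system, and $\langle y^*,x-y\rangle\le\|y^*\|\,d(x,F_i)$ for all $x$. Apply Theorems 3 and 4. ∎

Part (ii) covers spaces such as $\ell^1$ and $C[0,1]$, where the range of $T$ may be nonseparable and the bidual ball is not weak\* sequentially compact.

**Remark 4** Vector problems need no scalarization. Let $X$ be a convex subset of a WCG space, let $D,D'$ be subsets of a normed space $Z$, and let $\Phi,\Gamma:X\times X\to Z$, with each $\Phi(\cdot,y)$ uniformly continuous. Assume that

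- for every finite $A\subseteq X$ and $x\in\operatorname{conv}A$, some $z\in A$ satisfies $\Gamma(z,x)\in D'$;
- for every $y\in X$ there is $z\in X$ such that $\Gamma(z,x)\in D'$ implies $\Phi(x,y)\in D$.

Theorem 4, applied to the sets $\{x:\Phi(x,y)\in D\}$, gives a sequence with $d(\Phi(x_n,y),D)\to0$ for all $y\in X$. For an ordering cone $C$, the pairs $(D,D')=(C,Z\setminus\operatorname{int}C)$ and $(D,D')=(Z\setminus(-\operatorname{int}C),-C)$ correspond to the two vector equilibrium problems of [3, Sect. 4].
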